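# Over-Correcting MARS: When a Scale Above One Is Necessary and Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

MARS multiplies the correction term of momentum-based variance reduction (MVR) by a scale $\gamma$. The guarantee of Shulgin et al. (2026) only deteriorates once $\gamma$ exceeds one. We ask what over-correction, $\gamma>1$, is good for, and answer this for stochastic monotone equations. Let $R$ be the initial distance to a solution and $\sigma$ the noise there. For samples that are $1/L$-cocoercive, every $\gamma>1$ gives a last-iterate residual $\mathcal O(LR/T+\sigma/\sqrt T)$. In contrast, every $\gamma\in[0,1]$ has worst-case residual $\Omega(LR/\sqrt{T\log T})$, even without noise and under arbitrary stepsize and momentum schedules. For monotone inclusions with similarity constant $\delta$, a reflected version of over-corrected MARS attains $\mathcal O(LR/T+(\sigma+\delta R)/\sqrt T)$. Both methods are single-loop and need no horizon. We prove that both rates are optimal up to constants, with no logarithmic factors.

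## 1. Introduction

Convex learning, zero-sum games and stochastic fixed-point problems all lead to equations of the form

$$\text{find } x\in\mathbb R^d \text{ such that } F(x):=\mathbb E_\xi[F_\xi(x)]=0, \tag{1}$$

where $F$ is monotone and only the sampled operators $F_\xi$ can be evaluated. Progress is measured by the residual $\|F(x)\|$. When $F_\xi=\nabla f_\xi$, this is the gradient norm.

### 1.1. Variance Reduction and MARS

MVR (Cutkosky & Orabona, 2019) evaluates each sample at two consecutive iterates and adds the difference to its momentum. MARS (Yuan et al., 2025) multiplies this difference by $\gamma$. Nothing in the update requires $F_\xi$ to be a gradient.

---
**Algorithm 1** MARS

1. **Input:** $x_0$, scale $\gamma$, stepsizes $\eta_t\ge0$, momentum parameters $\beta_t\in[0,1]$.
2. Set $g_0=F_{\xi_0}(x_0)$.
3. For $t=1,2,\dots$, draw a fresh $\xi_t$ and compute

$$x_t=x_{t-1}-\eta_{t-1}g_{t-1},\qquad \Delta_t=F_{\xi_t}(x_t)-F_{\xi_t}(x_{t-1}),$$

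$$g_t=(1-\beta_t)(g_{t-1}+\gamma\Delta_t)+\beta_tF_{\xi_t}(x_t). \tag{2}$$

---

### 1.2. Theoretical Limitations of the Range $[0,1]$

Shulgin et al. (2026) analyze MARS for nonconvex minimization. Their bound depends on the scale through a $\gamma$-similarity constant $\delta_\gamma$ and a penalty proportional to $|\gamma-1|$. Both are nondecreasing on $[1,\infty)$, so the bound never favors $\gamma>1$.

The penalty, however, discards the sign of the bias. An under-corrected estimator lags behind the operator, whereas an over-corrected one leads it. This suggests our question:

> *Can over-correction achieve something that no scale in $[0,1]$ can, however it is tuned?*

## 2. Contributions

The answer is yes, and the transition occurs exactly at MVR.

- **Every $\gamma>1$ is optimal for cocoercive samples.** Algorithm 1 reaches residual $\epsilon$ with $\mathcal O(LR/\epsilon+\sigma^2/\epsilon^2)$ evaluations, knowing only $L$ (Theorem 1).
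- **Every $\gamma\in[0,1]$ is nearly quadratically slower.** Without noise, it needs $\widetilde\Omega(L^2R^2/\epsilon^2)$ evaluations under any schedules (Theorem 2). This separates the algorithms themselves, rather than their upper bounds.
- **An optimal method for monotone inclusions.** With reflected queries, the complexity is $\mathcal O(LR/\epsilon+(\sigma^2+\delta^2R^2)/\epsilon^2)$. The coefficient of $\sigma/\sqrt T$ in the residual tends to its optimal value $1$ as $\gamma$ grows (Theorem 3).
- **Matching lower bounds.** Every term in both complexities is necessary (Theorem 4).

## 3. Related Works

**Stochastic monotone problems.** Cai et al. (2022) obtained $\mathcal O(\epsilon^{-3})$ by combining Halpern's iteration with recursive variance reduction. Under uniformly bounded variance, Chen & Luo (2024) obtained $LR/\epsilon+\sigma^2/\epsilon^2$ up to logarithmic factors, and Yoon & Loizou (2026) give a near-optimal dual-anchor method. Alacaoglu & Kim (2026) combine MVR with anchoring to handle unbounded variance.

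The closest work is by Lee & Kim (2026). Their method VRAF is anytime, handles inclusions, and has the optimal variance dependence under the similarity condition used here. They also show that VRAF cannot attain the optimal deterministic rate $LR/T$. Theorem 3 attains both. To our knowledge, it is the first result to do so without logarithmic losses.

**Anchoring.** The rate $LR/T$ of Halpern's iteration is known without noise (Sabach & Shtern, 2017; Lieder, 2021). So is its connection to momentum with a correction term (Boţ & Nguyen, 2023; Tran-Dinh, 2024). Our potential in Appendix A is of the type used in that literature. What we add is that the same-sample correction confines all noise to the anchor. Reflected queries are due to Malitsky (2015), and Cai & Zheng (2023) combined them with anchoring.

**Lower bounds for momentum.** Gidel et al. (2019) showed the benefit of negative momentum in games. Golowich et al. (2020) proved an $\Omega(T^{-1/2})$ bound for linear methods with finite memory and time-invariant coefficients. Theorem 2 permits unlimited memory and time-varying coefficients, and restricts only their sign.

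**Small gradients.** For convex minimization, Allen-Zhu (2018) obtained $\widetilde{\mathcal O}(\epsilon^{-2})$. Foster et al. (2019) showed that a logarithm is unavoidable for general one-query oracles. ROOT-SGD (Li et al., 2022) has the sharp noise constant under strong convexity, and its estimator appears in Algorithm 2.

## 4. Notations and Assumptions

### 4.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{\mathbb E}:=(\mathbb E\|X\|^2)^{1/2}$. We fix a solution $x_\star$ with $\|x_0-x_\star\|\le R$. Samples are i.i.d. The constants $c,C>0$ may change between occurrences. Symbols introduced in an appendix are local to it.

### 4.2. Assumptions

**Assumption 1** (Noise at the solution). We have $\mathbb E F_\xi(x)=F(x)$ for all $x$, and $\mathbb E\|F_\xi(x_\star)-F(x_\star)\|^2\le\sigma^2$.

We combine it with one of the next two conditions. Each is required for all $x,y$, with $d_\xi=F_\xi(x)-F_\xi(y)$ and $\bar d=F(x)-F(y)$.

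**Assumption 2** (Cocoercivity in expectation). $\mathbb E\|d_\xi\|^2\le L\langle\bar d,x-y\rangle$.

This holds for gradients of convex $L$-smooth losses. It also holds, with $L=2$, when every $I-F_\xi$ is nonexpansive.

**Assumption 3** (Monotonicity and similarity).

$$\langle\bar d,x-y\rangle\ge0,\qquad \|\bar d\|\le L\|x-y\|,\qquad \mathbb E\|d_\xi-\bar d\|^2\le\delta^2\|x-y\|^2.$$

## 5. Anchoring

The following identity explains why the sign of $\gamma-1$ matters. Write $F_t=F(x_t)$, and take terms with index $-1$, as well as $\Delta_0$, to be zero.

**Lemma 1.** *Run Algorithm 1 with $\eta_t=\eta$ and $\beta_t=\alpha/(t+\alpha)$, where $\alpha>1$. Define the martingale differences*

$$n_t=\gamma t(\Delta_t-F_t+F_{t-1})+\alpha(F_{\xi_t}(x_t)-F_t).$$

*Then, with $b_0=x_0$,*

$$b_{t+1}=b_t-\frac{\eta}{\alpha-1}\big((\alpha-\gamma)F_t+n_t\big),\qquad
x_{t+1}=\frac{(t+1)(x_t-\eta\gamma F_t)+(\alpha-1)b_{t+1}}{t+\alpha}. \tag{3}$$

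Thus MARS takes an exact operator step and is then pulled toward a noisy anchor $b_{t+1}$. The anchor's stepsize $\eta(\alpha-\gamma)/(\alpha-1)$ is smaller than the iterate's stepsize $\eta\gamma$ exactly when $\gamma>1$.

**Example 1.** Without noise and with $\alpha=\gamma=2$, the anchor stays at $x_0$, and MARS is Halpern's iteration:

$$x_{t+1}=\tfrac1{t+2}x_0+\tfrac{t+1}{t+2}(x_t-2\eta F(x_t)).$$

## 6. Convergence of MARS

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $\gamma>1$ and $\alpha>\max\{\gamma,\gamma/(\gamma-1)\}$. There are $c,C>0$, depending only on $\gamma$ and $\alpha$, such that Algorithm 1 with $\beta_t=\alpha/(t+\alpha)$ and $\eta_t=\eta\in(0,c/L]$ satisfies*

$$\|F(x_T)\|_{\mathbb E}\le C\left(\frac{R}{\eta T}+\frac{\sigma}{\sqrt T}\right)\qquad\text{for all }T\ge1.$$

For example, one may take $\gamma=2$ and $\beta_t=4/(t+4)$. The method needs no initial batch and no knowledge of $\sigma$, $R$ or $T$.

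### 6.1. Theoretical Advantage of Over-Correction

**Theorem 2.** *Fix $T\ge1$, $\gamma\in[0,1]$, and any sequences $\eta_t\ge0$ and $\beta_t\in[0,1]$, which may depend on $T,L,R$. There is a noiseless affine operator on $\mathbb R^2$ satisfying Assumption 2, with $\|x_0-x_\star\|=R$, on which Algorithm 1 has*

$$\|F(x_T)\|\ge\frac{c\,LR}{\sqrt{T\log(eT)}},$$

*where $c>0$ is absolute. The same holds for every method $x_{t+1}=x_t-\sum_{j\le t}c_{tj}F(x_j)$ with prescribed coefficients $c_{tj}\ge0$.*

Combining Theorems 1 and 2 locates the transition.

**Corollary 1.** *Let $\epsilon\le LR/2$ and $\sigma^2\le LR\epsilon$. Under Assumptions 1 and 2, consider the number of iterations that optimally scheduled MARS needs to guarantee $\|F(x_T)\|_{\mathbb E}\le\epsilon$. It is*

$$\mathcal O\!\left(\frac{LR}{\epsilon}\right)\ \text{ for every fixed }\gamma>1,\qquad
\Omega\!\left(\frac{L^2R^2}{\epsilon^2\log(LR/\epsilon)}\right)\ \text{ for every }\gamma\in[0,1].$$

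### 6.2. Monotone Inclusions

Bilinear games are not cocoercive, and they often have constraints. We therefore consider $0\in F(x_\star)+A(x_\star)$, where $A$ is maximally monotone with resolvent $J_{sA}=(I+sA)^{-1}$.

---
**Algorithm 2** Reflected MARS

1. **Input:** $x_0$, scale $\gamma$, stepsizes $\eta_t>0$.
2. Set $\kappa=\gamma-1$, $y_0=y_1=x_0$ and $v_0=0$.
3. For $t=1,2,\dots$, draw a fresh $\xi_t$ and compute

$$v_t=F_{\xi_t}(y_t)+(1-1/t)\big(v_{t-1}-F_{\xi_t}(y_{t-1})\big),$$

$$x_t=J_{\frac{t\gamma\eta_t}{t+\kappa}A}\left(\frac{\kappa x_0+t(x_{t-1}-\gamma\eta_tv_t)}{t+\kappa}\right),\qquad
y_{t+1}=x_t+\frac{\eta_{t+1}}{\eta_t}(x_t-x_{t-1}).$$

---

To see the connection with MARS, let $A=0$, $\eta_t=\eta$ and $g_t=(x_{t-1}-x_t)/\eta$. The update reads $tg_t+\kappa\sum_{j\le t}g_j=\gamma tv_t$. Subtracting consecutive identities gives exactly (2), with $\beta_t=\gamma/(t-1+\gamma)$ and with the samples evaluated at the points $y_t$.

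**Theorem 3.** *Let Assumptions 1 and 3 hold, and fix $\gamma\ge3$. There are $\Lambda,C>0$, depending only on $\gamma$, such that Algorithm 2 with $\eta_t^{-1}=\gamma\Lambda(L+\delta\sqrt t)$ satisfies, for all $T\ge1$,*

$$\big\|\operatorname{dist}\big(0,F(x_T)+A(x_T)\big)\big\|_{\mathbb E}
\le\left(1+\frac{14}{\sqrt{\gamma-1}}\right)\frac{\sigma}{\sqrt T}+C\left(\frac{\delta R}{\sqrt T}+\frac{LR+\sigma}{T}\right).$$

The Lipschitz constant enters only at order $1/T$. In particular, additive noise ($\delta=0$) is compatible with a constant stepsize and the full deterministic rate.

### 6.3. Matching Lower Bounds

**Theorem 4.** *Let $L,R,\sigma>0$ and $\delta\ge0$. Consider an algorithm for (1) that makes $N\ge1$ evaluations, may reuse samples, and returns $\hat x$. There is an absolute $c>0$ such that:*

1. *Some one-dimensional convex quadratic problem satisfying Assumptions 1 and 2 has*
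$$\|F(\hat x)\|_{\mathbb E}\ge c\min\left\{LR,\ \frac{LR}{N}+\frac{\sigma}{\sqrt N}\right\}.$$
2. *If the algorithm has no randomness besides its samples, some problem satisfying Assumptions 1 and 3 has*
$$\|F(\hat x)\|_{\mathbb E}\ge c\min\left\{LR,\ \frac{LR}{N}+\frac{\sigma+\delta R}{\sqrt N}\right\}.$$

*In both classes, any estimator based on $T$ samples has worst-case mean squared residual at least $\big(T/\sigma^2+\pi^2/(LR)^2\big)^{-1}$.*

Returning $x_0$ already gives residual $LR$. Hence Theorems 1 and 3 are optimal throughout the nontrivial range. The last statement shows that the coefficient of $\sigma/\sqrt T$ cannot be less than one.

## 7. Conclusion

On cocoercive equations, $\gamma=1$ is a sharp threshold for MARS. Every larger scale attains the minimax rate, while no tuning of a scale in $[0,1]$ comes close. With reflected queries, over-correction is also optimal for monotone inclusions under similarity.

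The results have three limitations. The instance in Theorem 2 is not a gradient field, so we claim no separation for minimization. We do not know whether the logarithm in that theorem is needed. Finally, if the variance is bounded by $\sigma^2$ everywhere and $\delta R$ exceeds $\sigma$ by large logarithmic factors, the bound of Chen & Luo (2024) is better than ours.

## References

- Alacaoglu & Kim (2026). Solving stochastic variational inequalities without the bounded variance assumption. arXiv:2602.05531.
- Allen-Zhu (2018). How to make the gradients small stochastically. NeurIPS.
- Boţ & Nguyen (2023). Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. SIAM J. Numer. Anal.
- Cai, Song, Guzmán & Diakonikolas (2022). Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions. NeurIPS.
- Cai & Zheng (2023). Accelerated single-call methods for constrained min-max optimization. ICLR.
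- Chen & Luo (2024). Near-optimal algorithms for making the gradient small in stochastic minimax optimization. JMLR.
- Cutkosky & Orabona (2019). Momentum-based variance reduction in non-convex SGD. NeurIPS.
- Foster et al. (2019). The complexity of making the gradient small in stochastic convex optimization. COLT.
- Gidel et al. (2019). Negative momentum for improved game dynamics. AISTATS.
- Gill & Levit (1995). Applications of the van Trees inequality. Bernoulli.
- Golowich, Pattathil & Daskalakis (2020). Tight last-iterate convergence rates for no-regret learning in multi-player games. NeurIPS.
- Lee & Kim (2026). Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631.
- Li, Mou, Wainwright & Jordan (2022). ROOT-SGD. COLT.
- Lieder (2021). On the convergence rate of the Halpern-iteration. Optim. Lett.
- Malitsky (2015). Projected reflected gradient methods for monotone variational inequalities. SIAM J. Optim.
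- Park & Ryu (2022). Exact optimal accelerated complexity for fixed-point iterations. ICML.
- Sabach & Shtern (2017). A first order method for solving convex bilevel optimization problems. SIAM J. Optim.
- Shulgin, Gadaev, Khirirat & Richtárik (2026). Understanding MARS: When scaling momentum correction provably helps. ICML.
- Tran-Dinh (2024). From Halpern's fixed-point iterations to Nesterov's accelerated interpretations for root-finding problems. Comput. Optim. Appl.
- Yoon & Loizou (2026). Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033.
- Yuan et al. (2025). MARS: Unleashing the power of variance reduction for training large models. ICML.

## A. Convergence under Cocoercivity

Under either Assumption 2 or Assumption 3, $F_\xi$ is Lipschitz in mean square. By induction, all second moments in Appendices A and C are therefore finite.

### A.1. Proof of Lemma 1

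Let $a=\alpha-1$ and $m_t=\gamma F_t-g_t$. Multiplying (2) by $t+\alpha$ gives

$$(t+\alpha)m_t=tm_{t-1}+\alpha(\gamma-1)F_t-n_t,$$

which also holds at $t=0$. Set $b_t=x_t+\eta tm_{t-1}/a$. Since $x_{t+1}-x_t=-\eta\gamma F_t+\eta m_t$,

$$a(b_{t+1}-b_t)=-a\eta\gamma F_t+\eta\big((t+\alpha)m_t-tm_{t-1}\big)=-\eta(\alpha-\gamma)F_t-\eta n_t.$$

Moreover, $a(b_{t+1}-x_{t+1})=(t+1)(x_{t+1}-x_t+\eta\gamma F_t)$. These two identities are (3). ∎

### A.2. Proof of Theorem 1

Put $s=\eta\gamma$, $p=\alpha/\gamma$ and $q=s(p-1)$. The condition on $\alpha$ says that $p>1$ and $\alpha>p+1$. We may assume $sL\le1$. Define

$$f_t=\mathbb E\|F_t\|^2,\quad D_t=\mathbb E\|\Delta_t\|^2,\quad B_t=\mathbb E\|b_t-x_\star\|^2,$$

$$I_t=\mathbb E\langle F_t,x_t-b_t\rangle,\qquad W_t=\mathbb E\langle F_t,x_t-x_\star\rangle.$$

Assumptions 1 and 2 give

$$f_t\le LW_t,\qquad \mathbb E\|n_t\|^2\le3\gamma^2t^2D_t+3\alpha^2(\sigma^2+LW_t). \tag{4}$$

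**Step 1) Iterate inequality.** By (3),

$$(t+1)(x_{t+1}-x_t)=-(t+1)sF_t-a(x_{t+1}-b_{t+1}),$$

$$(t+\alpha)(x_{t+1}-x_t)=-\big((t+1)s+q\big)F_t-a(x_t-b_t)-\eta n_t.$$

Let $\omega_t=(t+1)(t+\alpha)$. Assumption 2 gives $D_{t+1}/L\le\mathbb E\langle F_{t+1}-F_t,x_{t+1}-x_t\rangle$. Multiply by $\omega_t$, and use the first identity against $F_{t+1}$ and the second against $F_t$. Since $\mathbb E\langle F_t,n_t\rangle=0$,

$$\frac{\omega_t}{L}D_{t+1}\le-s\omega_t\mathbb E\langle F_{t+1},F_t\rangle-a(t+\alpha)I_{t+1}+s(t+1)(t+p)f_t+a(t+1)I_t.$$

By Jensen's inequality, $-2\mathbb E\langle F_{t+1},F_t\rangle\le D_{t+1}-f_{t+1}-f_t$. After this substitution, the coefficient of $f_t$ is

$$\tfrac s2(t+1)(t+2p-\alpha)\le\tfrac s2t(t+a)+sp,$$

where we used $\alpha>p+1$. Hence

$$\frac{s\omega_t}{2}f_{t+1}+a(t+\alpha)I_{t+1}\le\frac s2t(t+a)f_t+a(t+1)I_t+spf_t-\frac{\omega_t}{2L}D_{t+1}. \tag{5}$$

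**Step 2) Descent inequality.** The anchor update gives

$$a^2B_{t+1}=a^2B_t-2aq(W_t-I_t)+q^2f_t+\eta^2\mathbb E\|n_t\|^2. \tag{6}$$

Let $\theta=(\alpha-2)/(2q)$ and

$$V_t=\tfrac s2t(t+a)f_t+a(t+a)I_t+\theta a^2B_t.$$

Add $\theta$ times (6) to (5), and apply (4):

$$V_{t+1}-V_t\le C\eta\big(\sigma^2+t^2D_t+LW_t\big)-\frac{(t+1)^2}{2L}D_{t+1}-a(\alpha-2)W_t.$$

Sum over $t<T$. If $\eta L$ is small enough, the negative terms absorb the positive terms in $D_t$ and $W_t$. Since $I_0=0$,

$$V_T\le CR^2/\eta+C\eta\sigma^2T.$$

**Step 3) Residual bound.** We have $I_T\ge f_T/L-\sqrt{f_TB_T}$ and $1/L\ge s/2$. Therefore

$$V_T\ge\frac s2(T+a)^2f_T-a(T+a)\sqrt{f_TB_T}+\theta a^2B_T
\ge\frac s2\left(1-\frac{p-1}{\alpha-2}\right)(T+a)^2f_T.$$

The factor in parentheses is positive because $\alpha>p+1$. Combining the two bounds on $V_T$ proves the theorem. ∎

## B. Theoretical Advantage of Over-Correction

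We first prove a variant of Carleman's formula from complex analysis. On $(0,\infty)$, let

$$K(\omega)=\frac{2}{(1+\omega)^3},\qquad W(v)=-\frac{d}{dv}\frac{1-v^2}{(1+v^2)^2}=\frac{2v(3-v^2)}{(1+v^2)^3}.$$

Then $K$ is a probability density and $\int_0^\infty vW(v)\,dv=0$. The function $W$ is positive before $\sqrt3$. After $\sqrt3$ it is negative, with $|W(v)|\le2v^{-3}$.

**Lemma 2.** *Every real polynomial $Q$ with $Q(0)=1$ satisfies*

$$\int_0^\infty\log|Q(i\omega)|\,K(\omega)\,d\omega\ \ge\ \int_0^\infty\log|Q(v)|\,W(v)\,dv.$$

*Proof.* Both sides are continuous in the roots of $Q$. Replacing $Q$ by $Q^2$ and perturbing its roots in conjugate pairs, we may assume that no root lies on the boundary of the first quadrant.

The function $\phi(s)=(1-is)^{-2}$ is analytic on the closed quadrant and has nonnegative imaginary part there. Integrate $\phi Q'/Q$ counterclockwise around the quadrant. The arc at infinity contributes nothing, and the real part of the integral is $-2\pi\sum_r\operatorname{Im}\phi(r)\le0$, summed over the enclosed roots. Since $Q'/Q$ is real on the real axis and $\phi$ is real on the imaginary axis,

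$$\int_0^\infty\frac{1-v^2}{(1+v^2)^2}\,d\log|Q(v)|\le\int_0^\infty\frac{d\log|Q(i\omega)|}{(1+\omega)^2}.$$

Integration by parts finishes the proof. ∎

### B.1. Proof of Theorem 2

**Step 1) Reduction to polynomials.** Without noise, $g_0=F_0$ and

$$g_t-\gamma F_t=(1-\beta_t)(g_{t-1}-\gamma F_{t-1})+(1-\gamma)\beta_tF_t.$$

For $\gamma\in[0,1]$, each $g_t$ is thus a nonnegative combination of $F_0,\dots,F_t$. It suffices to prove the claim for general $c_{tj}\ge0$.

Identify $\mathbb R^2$ with $\mathbb C$ and take $F(x)=Lz(x-x_\star)$. Assumption 2 holds whenever $\operatorname{Re}(1/z)=1$. The iterates satisfy $x_t-x_\star=P_t(-z)(x_0-x_\star)$, where

$$P_0=1,\qquad P_{t+1}(u)=P_t(u)+Lu\sum_{j\le t}c_{tj}P_j(u).$$

Each $P_t$ has nonnegative coefficients and degree at most $t$. With $P=P_T$, the residual equals $LR\,|zP(-z)|$.

**Step 2) Growth on the positive axis.** Fix $u>0$. The sums $S_t=\sum_{j<t}(1-P_j(u)/P_{j+1}(u))$ are nondecreasing in $t$. We claim that $uP_t'\le S_tP_t$. This holds at $t=0$, and if it holds up to $t$, then

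$$uP_{t+1}'\le S_tP_t+(1+S_t)(P_{t+1}-P_t)=S_{t+1}P_{t+1}.$$

By the AM–GM inequality, $S_T\le T(1-P^{-1/T})$. Thus $Y=P^{1/T}$ satisfies $uY'\le Y-1$, so $(Y(u)-1)/u$ is nonincreasing.

Set

$$h=\frac{1}{4\sqrt{T\log(eT)}},\qquad u_1=\frac{\sqrt3h}{1-\sqrt3h}<1,\qquad \ell=\frac{Y(u_1)-1}{u_1}\ge0.$$

We have shown that

$$P(u)\ge(1+\ell u)^T\ \text{ for }0\le u\le u_1,\qquad P(u)\le(1+\ell u)^T\ \text{ for }u\ge u_1. \tag{7}$$

**Step 3) Transfer to the imaginary axis.** Define

$$Q(s)=(1-hs)^TP\!\left(\frac{hs}{1-hs}\right),\qquad k(v)=\log\big(|1-hv|+\ell hv\big).$$

Then $Q$ is a real polynomial with $Q(0)=1$. By (7) and $|P(u)|\le P(|u|)$, we have $\log|Q(v)|\ge Tk(v)$ for $v<\sqrt3$, and the reverse inequality for $v>\sqrt3$. These inequalities match the signs of $W$, so Lemma 2 gives

$$\int_0^\infty\log|Q(i\omega)|K(\omega)\,d\omega\ge T\int_0^\infty k(v)W(v)\,dv. \tag{8}$$

Let $\tilde k$ equal $k$ on $[0,1/(2h)]$ and continue along the tangent line afterwards. It is concave and vanishes at zero, so $\tilde k(v)/v$ is nonincreasing. Hence

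$$\int_0^\infty\tilde kW\,dv\ge\frac{\tilde k(\sqrt3)}{\sqrt3}\int_0^\infty vW\,dv=0.$$

Concavity of $k$ on $[0,1/h)$ gives $k\le\tilde k$ there. At $1/(2h)$, the value of $k$ is $\log\frac{1+\ell}2$ and its slope is at least $-2h$. For $v>1/h$ it follows that

$$k(v)-\tilde k(v)\le\log(2hv)+2hv\le4hv.$$

The two functions differ only where $W<0$. The right side of (8) is therefore at least $-T\int_{1/h}^\infty8hv^{-2}\,dv=-8Th^2$.

**Step 4) Choice of the operator.** Let $z(\omega)=-ih\omega/(1-ih\omega)$. Then $\operatorname{Re}(1/z)=1$ and

$$|zP(-z)|=h\omega\,(1+h^2\omega^2)^{-(T+1)/2}\,|Q(i\omega)|.$$

We have $\int_0^\infty K\log\omega\,d\omega=-1$. Splitting at $1/h$ and using $\log(1+x^2)\le\min\{x^2,x\}$ gives

$$\int_0^\infty K\log(1+h^2\omega^2)\,d\omega\le2h^2\big(1+\log(1+1/h)\big).$$

Consequently,

$$\int_0^\infty K\log|zP(-z)|\,d\omega\ge\log h-1-8Th^2-(T+1)h^2\big(1+\log(1+1/h)\big)\ge\log h-C.$$

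Since $K$ is a probability density, some $\omega>0$ has $|zP(-z)|\ge ch$. ∎

## C. Proof of Theorem 3

Let $\lambda_t=1/(\gamma\eta_t)=\Lambda(L+\delta\sqrt t)$ and $\mu_t=\kappa\lambda_t/t$, with $\Lambda\ge7$. The sequences $\lambda_t$ and $\sqrt t/\lambda_t$ are nondecreasing, and $\mu_t$ is nonincreasing. Until the last step, $C$ depends on $\gamma$ but not on $\Lambda$.

**Step 1) Error terms.** Put $w_0=0$ and

$$w_t=\lambda_t(x_t-x_{t-1}),\quad \varepsilon_t=F(y_t)-F(x_t),\quad z_t=w_t+\varepsilon_t,\quad e_t=v_t-F(y_t).$$

The resolvent step produces $P_t\in F(x_t)+A(x_t)$ with

$$z_t+P_t+\mu_t(x_t-x_0)+e_t=0. \tag{9}$$

Since $x_t-y_t=(w_t-w_{t-1})/\lambda_t$,

$$\|\varepsilon_t\|\le\|w_t-w_{t-1}\|/\Lambda. \tag{10}$$

Writing $\zeta_t=F_{\xi_t}-F$, we have $te_t=(t-1)e_{t-1}+m_t$, where

$$m_t=\zeta_t(y_t)+(t-1)\big(\zeta_t(y_t)-\zeta_t(y_{t-1})\big)$$

is a martingale difference. Fix $T$, restrict attention to $1\le t\le T$, and define

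$$S=\max_t\|m_t\|_{\mathbb E},\qquad U=\max_t\frac{t\|w_t\|_{\mathbb E}}{\lambda_t},\qquad \rho=2R+\frac{2U}{\Lambda},\qquad \tau=\frac{\sqrt T}{\lambda_T}.$$

Then

$$\|e_t\|_{\mathbb E}\le\frac S{\sqrt t},\qquad \|x_t-y_t\|_{\mathbb E}\le\frac{3U}t,\qquad \|y_{t+1}-x_t\|_{\mathbb E}\le\frac Ut,\qquad \|\varepsilon_t\|_{\mathbb E}\le\frac{3\lambda_tU}{\Lambda t}. \tag{11}$$

**Step 2) Distance bound.** Monotonicity gives $\langle P_t,x_t-x_\star\rangle\ge0$. Pairing (9) with $x_t-x_\star$ yields

$$(\lambda_t+\mu_t)\|x_t-x_\star\|\le\lambda_t\|x_{t-1}-x_\star\|+\mu_tR+\|e_t\|+\|\varepsilon_t\|.$$

By induction, $\|x_t-x_\star\|_{\mathbb E}\le R+\max_{j\le t}(\|e_j\|_{\mathbb E}+\|\varepsilon_j\|_{\mathbb E})/\mu_j$. With (11) and $\kappa\ge2$, this gives

$$\max\{\|x_t-x_\star\|_{\mathbb E},\|x_t-x_0\|_{\mathbb E}\}\le\rho+\frac{S\sqrt t}{\kappa\lambda_t}. \tag{12}$$

**Step 3) Velocity bound.** For $t\ge2$, subtract consecutive instances of (9) to get $z_t+q_t=z_{t-1}+h_t$, where

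$$q_t=P_t-P_{t-1}+\frac\kappa tw_t,\qquad h_t=r_t-\frac{m_t}t,\qquad r_t=(\mu_{t-1}-\mu_t)(x_{t-1}-x_0)+\frac{e_{t-1}}t.$$

Because $0\le\mu_{t-1}-\mu_t\le2\kappa\lambda_t/t^2$, bounds (11) and (12) give

$$\|r_t\|_{\mathbb E}\le2\kappa\lambda_t\rho\,t^{-2}+4St^{-3/2}. \tag{13}$$

Let $t>t_0:=\lceil100\kappa\rceil$ and $\vartheta=\kappa/t\le1/100$. By monotonicity,

$$2\langle q_t,w_t\rangle\ge2\vartheta\|z_t-\varepsilon_t\|^2\ge1.9\vartheta\|z_t\|^2-\|\varepsilon_t\|^2.$$

Also, $2\langle q_t,\varepsilon_t\rangle\ge-\frac12\|q_t\|^2-2\|\varepsilon_t\|^2$. Hence

$$\|z_t+q_t\|^2\ge(1+1.9\vartheta)(\|z_t\|^2+\|\varepsilon_t\|^2)+\tfrac12\|q_t\|^2-6\|\varepsilon_t\|^2.$$

Substituting $w_t-w_{t-1}=h_t-q_t-\varepsilon_t+\varepsilon_{t-1}$ in (10) and using $\Lambda\ge7$ shows that

$$6\|\varepsilon_t\|^2\le\tfrac12\big(\|h_t\|^2+\|q_t\|^2+\|\varepsilon_{t-1}\|^2\big).$$

Let $\varphi_t=\mathbb E[\|z_t\|^2+\|\varepsilon_t\|^2]$. The vectors $z_{t-1}$ and $r_t$ are determined before $\xi_t$ is drawn, so they are uncorrelated with $m_t$. The last two displays and Young's inequality give

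$$(1+1.9\vartheta)\varphi_t\le(1+0.3\vartheta)\varphi_{t-1}+\frac5\vartheta\|r_t\|_{\mathbb E}^2+\frac{2S^2}{t^2}.$$

Since $\kappa\ge2$,

$$\frac{1+0.3\vartheta}{1+1.9\vartheta}\le1-\frac{3\vartheta}2\le\Big(1-\frac\vartheta2\Big)\Big(1-\frac1t\Big)^2.$$

Using (13), we obtain

$$t^2\varphi_t\le\Big(1-\frac\vartheta2\Big)(t-1)^2\varphi_{t-1}+\frac\vartheta2\Big(80\lambda_t^2\rho^2+\frac{164S^2t}{\kappa}\Big).$$

The last bracket is nondecreasing in $t$. For $t\le t_0$, bounds (10) and (12) directly give $t\sqrt{\varphi_t}\le C(\lambda_t\rho+S)$. By induction, for every $t\le T$,

$$t\sqrt{\varphi_t}\le C(\lambda_t\rho+S)+13S\sqrt{t/\kappa}. \tag{14}$$

**Step 4) Stepsize choice.** Since $\|w_t\|_{\mathbb E}\le\sqrt{2\varphi_t}$, bound (14) implies $U\le C(\rho+S\tau)$. For large $\Lambda$ we can absorb the term $2U/\Lambda$ in $\rho$, which gives

$$U\le C(R+S\tau),\qquad \rho\le CR+CS\tau/\Lambda. \tag{15}$$

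Assumptions 1 and 3 imply

$$\|m_t\|_{\mathbb E}\le\sigma+\delta\|y_t-x_\star\|_{\mathbb E}+(t-1)\delta\|y_t-y_{t-1}\|_{\mathbb E}.$$

By (11), (12) and (15), it follows that $S\le\sigma+C\delta(R+S\tau)$. As $\delta\tau\le1/\Lambda$,

$$S\le\frac{\sigma+C\delta R}{1-C/\Lambda}. \tag{16}$$

Finally, pair (9) with $P_T$ and use $\langle P_T,x_T-x_\star\rangle\ge0$. This gives $\|P_T\|\le\|z_T\|+\|e_T\|+\mu_TR$. By (14) and (15),

$$\|P_T\|_{\mathbb E}\le\Big(1+\frac{13}{\sqrt\kappa}+\frac C\Lambda\Big)\frac S{\sqrt T}+\frac{C(\lambda_TR+S)}T.$$

Insert (16), and fix $\Lambda$ so large that the coefficient of $\sigma/\sqrt T$ is at most $1+14/\sqrt\kappa$. ∎

## D. Proof of Theorem 4

Take $x_0=0$. It suffices to establish each term separately, capped at $LR$. In Steps 1, 2 and 4, we reveal each sampled operator in full.

**Step 1) The noise term.** Let $F_\xi(x)=L(x-x_\star)+\xi$ on $\mathbb R$, with $\xi\sim\mathcal N(0,\sigma^2)$. All three assumptions hold.

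The van Trees inequality (Gill & Levit, 1995) applies to an absolutely continuous prior density that vanishes at the endpoints of its interval. It bounds the Bayes mean squared error below by the reciprocal of the sum of the data's and the prior's Fisher informations. For $T$ samples and the prior $R^{-1}\cos^2(\pi x_\star/(2R))$ on $[-R,R]$, these are $TL^2/\sigma^2$ and $\pi^2/R^2$.

Multiplying by $L^2$ proves the last statement of the theorem. Taking $T=N$ gives the noise term in both parts.

**Step 2) The term $LR/N$ in part 1.** Let $F_\xi(x)=\xi L(x-x_\star)$, where $\xi$ is Bernoulli with mean $1/(2N)$ and $x_\star$ is uniform on $\{\pm R\}$. Assumptions 1 and 2 hold. With probability at least $1/2$, all $N$ samples vanish and $\hat x$ is independent of $x_\star$. Hence

$$\mathbb E\|F(\hat x)\|^2\ge\tfrac12\big(LR/(2N)\big)^2.$$

**Step 3) The term $LR/N$ in part 2.** We use the noiseless chain of Park & Ryu (2022). Let $m=N+1$, and let $u_1,\dots,u_m\in\mathbb R^{2m}$ be orthonormal. Let $H$ be the isometry with $Hu_i=u_{i+1}$ for $i<m$ and $Hu_m=-u_1$ that fixes their orthogonal complement. Then

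$$F(x)=\frac L2\Big(x-Hx-\frac{2R}{\sqrt m}u_1\Big)$$

is monotone and $L$-Lipschitz, and it vanishes at $x_\star=\frac R{\sqrt m}\sum_iu_i$.

Count $\hat x$ as query $m$. After query $j$, choose $u_j$ orthogonal to all queries so far and to $u_1,\dots,u_{j-1}$. The answer to query $j$ then depends only on $u_1,\dots,u_j$, so this choice is consistent. Since $\hat x\perp u_m$, we get $\langle F(\hat x),\sum_iu_i\rangle=-LR/\sqrt m$. Thus $\|F(\hat x)\|\ge LR/m$.

**Step 4) The similarity term.** Assume $\delta>0$, and let $\nu=\min\{L/2,\delta/(8\sqrt N)\}$. Draw $\theta$ uniformly from $\{\pm\nu/\sqrt k\}^k$, and let $\xi\sim\mathcal N(\theta,\delta^2I_k/k)$. For $(a,w)\in\mathbb R\times\mathbb R^k$, define

$$F_\xi(a,w)=\big(\langle\xi,w\rangle-\nu R,\ -a\xi+\nu(w-\Pi w)\big),$$

where $\Pi$ is the projection onto the ball of radius $R$ about the origin.

Each $F_\xi$ is monotone, the mean $F$ is $2\nu$-Lipschitz, and the similarity constant is at most $\delta$. The point $(0,R\theta/\nu)$ is a zero of $F$. The variance there is $\delta^2R^2/k$, which is at most $\sigma^2$ for large $k$.

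Suppose that $|\langle\theta,w\rangle|\le\nu\|w\|/4$. We claim that $\|F(a,w)\|\ge\nu R/2$.

- If $\|w\|\le2R$, the first component has magnitude at least $\nu R/2$.
- If $\|w\|>2R$, the part of the second component orthogonal to $\theta$ has norm at least $\nu R\sqrt{15}/4$.

It remains to bound the probability of $E=\{|\langle\theta,\hat w\rangle|>\nu\|\hat w\|/4\}$. Let $\mathbb P$ be the joint law of $\theta$ and the $N$ samples. Let $\mathbb Q$ be the law in which the samples have mean zero instead. Then

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac{N\nu^2k}{2\delta^2}\le\frac k{128}.$$

Under $\mathbb Q$, the output is independent of $\theta$, so Hoeffding's inequality gives $\mathbb Q(E)\le2e^{-k/32}$. Applying the data-processing inequality to the indicator of $E$ yields, for large $k$,

$$\mathbb P(E)\le\frac{k/128+\log2}{k/32-\log2}\le\frac12.$$

Hence some $\theta$ has $\|F(\hat x)\|_{\mathbb E}\ge\nu R/(2\sqrt2)$, which completes the proof. ∎
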